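# Short proofs of characterization and exact simulation results for the area-interaction and Widom–Rowlinson models

Claude

*Autonomous unpublished manuscript*

Häggström, van Lieshout and Møller characterized the area-interaction process, among positive densities on a sufficiently large window, by the property that its conditional intensity is a left-continuous function of the area of overlap. We give an elementary proof based on three collinear balls. It works in every dimension and for every bounded Borel window containing a segment of length four times the ball radius. A supplementary argument shows that left-continuity is redundant. We also shorten the proof that their coupling-from-the-past algorithm gives exact samples from the Widom–Rowlinson mixture model on a bounded window.

*Keywords:* area-interaction process; Cauchy functional equation; coupling from the past; exact simulation; Gibbs sampling; Papangelou conditional intensity; Widom–Rowlinson mixture model

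## 1. Introduction

A spatial point process is often specified through its conditional intensity, which says how favourable it is to add a point to a given pattern. This cannot be chosen freely, because a pattern must receive the same weight in whatever order its points are added. For intensities depending only on the number of neighbours, this constraint leads to the Strauss process (Strauss 1975; Kelly and Ripley 1976).

Häggström *et al.* (1999) obtained two main results on the area-interaction process (Widom and Rowlinson 1970; Baddeley and van Lieshout 1995). Their Theorem 2 concerns planar windows containing an open disc of radius $3R$. It says that this process is the only one with positive density whose conditional intensity is a left-continuous function of the overlap between a new disc of radius $R$ and the existing ones. Their Theorem 3 says that an algorithm of Propp and Wilson (1996) type samples exactly from the associated two-type model. We prove both theorems in full. Their remaining theorem, on the continuum random-cluster model, already has a proof of a few lines and is not treated here.

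Our main contribution concerns the characterization, for which the original proof is the only earlier one we know. That proof establishes Cauchy's functional equation for all admissible pairs of overlaps. To do so it surrounds a disc by an unbounded number of tangent discs, chosen by compactness to cover a prescribed area up to a small error, and passes to a limit. A separate lemma then extends the function to a half-line, where the known solution of Cauchy's equation applies.

We observe that the equation is needed only when one of the two overlaps is small, and that this case is realized exactly by three balls in a row. The covering construction, the approximation and the extension lemma can therefore all be dropped. We retain from the original proof the idea of comparing two orders of insertion, and the passage through rational multiples is that of Cauchy (1821).

For the simulation theorem the gain is one of economy, and we claim no new principle. The original argument uses a partial order on pairs of configurations and two lemmas on stochastic domination. We replace these by the remark that a monotone function on the subsets of a set is constant if it agrees at the empty set and the whole set. Order-reversing updates go back to Kendall (1998) and Häggström and Nelander (1998). The closest treatment is that of Georgii (2000, Section 4.4), who describes the sampler in terms of the order-reversing thinning used below. Termination through an empty Poisson process is taken from Häggström *et al.* (1999), and comparison with a stationary start from Propp and Wilson (1996); see also Wilson (2000, Section 1.3).

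Section 2 contains the characterization. Section 3 recalls the mixture model and its Gibbs sampler, and Section 4 treats exact simulation. The last two sections can be read independently of Section 2.

## 2. Characterization of the area-interaction process

Fix $R>0$ and a bounded Borel set $A\subset\mathbb R^d$, $d\ge1$. Let $\Omega_A$ be the set of finite subsets of $A$, with the $\sigma$-field generated by the point counts, and let $n(\mathbf x)$ be the cardinality of $\mathbf x\in\Omega_A$. Write $B_u$ for the closed ball with centre $u$ and radius $R$, and put

$$U_{\mathbf x}=\bigcup_{u\in\mathbf x}B_u,\qquad V=|B_u|,$$

where $|\cdot|$ is Lebesgue measure on $\mathbb R^d$.

Densities are measurable functions on $\Omega_A$ and refer to the unit-rate Poisson process. A positive density $f$ has Papangelou conditional intensity $\lambda^*(\mathbf x,u)=f(\mathbf x\cup\{u\})/f(\mathbf x)$. It is an *area-interaction density* if

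$$f(\mathbf x)=\alpha\beta^{n(\mathbf x)}\gamma^{-|U_{\mathbf x}|},\qquad \mathbf x\in\Omega_A, \tag{2.1}$$

for some $\alpha,\beta,\gamma>0$.

**Theorem 1.** *Suppose that $A$ contains a closed line segment of length $4R$. Then a density $f:\Omega_A\to(0,\infty)$ has the form (2.1) if and only if there is a left-continuous function $g:[0,V]\to(0,\infty)$ such that*

$$\lambda^*(\mathbf x,u)=g(|B_u\cap U_{\mathbf x}|)\qquad\text{for all }\mathbf x\in\Omega_A,\ u\in A\setminus\mathbf x. \tag{2.2}$$

Note that an open disc of radius $3R$ contains such a segment, so the case $d=2$ includes Theorem 2 of Häggström *et al.* (1999).

The geometric part of the proof is the following lemma, which assumes no regularity of $g$.

**Lemma 1.** *Let $A$ be as in Theorem 1, let $f>0$ and $g>0$ satisfy (2.2), and put $h=\log(g/g(0))$. For each $t\in(0,V)$ there is a $\delta>0$ such that*

$$h(a+b)=h(a)+h(b)\qquad\text{for }0\le a\le t,\ 0\le b\le\delta. \tag{2.3}$$

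**Proof.** Let $L(r)$ be the volume common to two balls of radius $R$ whose centres are at distance $r$. The function $L$ is continuous, is positive on $[0,2R)$, and has $L(0)=V$ and $L(2R)=0$. Choose $\rho\in(0,2R)$ with $L(\rho)=t$, and set $\delta=L(2R-\rho)$.

Given $a$ and $b$, the intermediate value theorem provides $r\in[\rho,2R]$ and $s\in[2R-\rho,2R]$ with $L(r)=a$ and $L(s)=b$. As $r+s\le4R$, we can place points $u,v,w$ in this order on the segment, with gaps $r$ and $s$. As $r+s\ge2R$, the outer balls satisfy $|B_u\cap B_w|=0$. Inserting the points in the order $u,v,w$ therefore gives the overlaps $0,a,b$, while the order $u,w,v$ gives $0,0,a+b$. Hence $a+b\le V$ and

$$g(0)g(a)g(b)=\frac{f(\{u,v,w\})}{f(\emptyset)}=g(0)g(0)g(a+b),$$

which is (2.3). □

**Proof of Theorem 1.** Inserting $u$ increases $|U_{\mathbf x}|$ by $V-|B_u\cap U_{\mathbf x}|$. Thus (2.1) implies (2.2) with

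$$g(t)=\beta\gamma^{t-V}. \tag{2.4}$$

Conversely, assume (2.2) and fix $t\in(0,V)$. For every integer $n\ge t/\delta$, repeated use of (2.3) with $b=t/n$ gives

$$h(mt/n)=m\,h(t/n),\qquad m=1,\dots,n. \tag{2.5}$$

Comparing with the case $m=n$, we get $h(qt)=qh(t)$ for all rational $q\in(0,1]$, and then for all real $q\in(0,1]$ by left-continuity. So $h(t)/t$ is constant on $(0,V)$, say equal to $\log\gamma$. The formula $h(t)=t\log\gamma$ also holds at $0$, and by left-continuity at $V$.

This is (2.4) with $\beta=g(0)\gamma^V$. It says that $f(\mathbf x)\beta^{-n(\mathbf x)}\gamma^{|U_{\mathbf x}|}$ is unchanged when a point is inserted. This quantity therefore always equals $f(\emptyset)$, which is (2.1). □

The same lemma yields a stronger statement, which is not needed elsewhere in the paper. For this we use the theorem of Banach (1920) and Sierpiński (1920) that a Lebesgue measurable function $H:\mathbb R\to\mathbb R$ with $H(s+t)=H(s)+H(t)$ for all $s,t$ is linear. By odd extension, the same holds on $[0,\infty)$.

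**Corollary 1.** *Theorem 1 remains true when the word 'left-continuous' is deleted.*

**Proof.** Assume (2.2) for an arbitrary $g>0$. Let $u$ be an endpoint of the segment and $e$ the unit vector pointing along it. Then $g(L(r))=f(\{u,u+re\})/f(\{u\})$ is a Borel function of $r\in(0,2R]$. Since $L$ maps this interval homeomorphically onto $[0,V)$, the function $h$ is Borel on $[0,V)$.

By Lemma 1 there is an $\varepsilon\in(0,V)$ such that $h(a+b)=h(a)+h(b)$ for $a,b\in[0,\varepsilon]$. We make the standard extension $H(t)=nh(t/n)$, where $t\ge0$ and $n$ is any positive integer with $t/n\le\varepsilon$. Two choices $n,m$ give the same value, namely $nm\,h(t/(nm))$. The function $H$ is additive and Borel, hence linear. By (2.5), which did not use left-continuity, $H=h$ on $[0,V)$. So (2.4) holds on $[0,V)$ for some $\beta,\gamma>0$.

Given $\mathbf x$, choose a direction in which its points have distinct projections, and insert them in increasing order of projection. Each ball protrudes beyond all its predecessors, so every overlap is less than $V$. The last step in the proof of Theorem 1 now gives (2.1). □

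## 3. The mixture model and its Gibbs sampler

From now on $A\subset\mathbb R^d$ is any bounded Borel set. For $\beta_1,\beta_2>0$, the mixture model of Widom and Rowlinson (1970) is the law $\mu$ on $\Omega_A^2$ whose density with respect to two independent unit-rate Poisson processes is proportional to

$$\beta_1^{n(\mathbf x)}\beta_2^{n(\mathbf y)}\mathbf 1\{\mathbf x\cap U_{\mathbf y}=\emptyset\}. \tag{3.1}$$

Equivalently, $\mu$ is the law of two independent Poisson processes of rates $\beta_1$ and $\beta_2$, conditioned on all points of different types being more than $R$ apart.

Let $(X,Y)$ have law $\mu$. Given $Y=\mathbf y$, the process $X$ is Poisson of rate $\beta_1$ conditioned to avoid $U_{\mathbf y}$. The restrictions of a Poisson process to disjoint sets are independent, so this is the law of $Z\setminus U_{\mathbf y}$, where $Z$ is Poisson of rate $\beta_1$ on $A$. Replacing $X$ by $Z\setminus U_Y$, with $Z$ independent of $(X,Y)$, therefore preserves $\mu$. The same holds with the types interchanged.

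Now let $Z_{j,x}$ and $Z_{j,y}$, $j=0,-1,-2,\dots$, be independent Poisson processes on $A$ of rates $\beta_1$ and $\beta_2$ respectively. The sweep of the two-component Gibbs sampler at time $j$ is the random map

$$S_j(\mathbf x,\mathbf y)=(\mathbf w,\ Z_{j,y}\setminus U_{\mathbf w}),\qquad\text{where }\mathbf w=Z_{j,x}\setminus U_{\mathbf y}. \tag{3.2}$$

It performs the two replacements in turn, so it preserves $\mu$ when applied to a state independent of $(Z_{j,x},Z_{j,y})$.

## 4. Exact simulation

Running the sampler from time $-k$ to time $0$ means applying

$$F_k=S_0\circ S_{-1}\circ\dots\circ S_{1-k}.$$

The algorithm of Häggström *et al.* (1999) fixes positive integers $k_1<k_2<\cdots$ and two starting states in $\Omega_A^2$. These are a quasiminimal state $\omega_-=(\emptyset,\mathbf y^*)$ and a quasimaximal state $\omega_+=(\mathbf x^*,\emptyset)$, where both $U_{\mathbf x^*}$ and $U_{\mathbf y^*}$ cover $A$. It stops at stage

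$$I=\inf\{i\ge1:F_{k_i}(\omega_-)=F_{k_i}(\omega_+)\}$$

and returns the common value $(X_0,Y_0)=F_{k_I}(\omega_-)$.

**Theorem 2.** *For every bounded Borel set $A$ and all $R,\beta_1,\beta_2>0$, we have $I<\infty$ almost surely, and $(X_0,Y_0)$ has law $\mu$.*

**Proof.** By (3.2), $F_k(\mathbf x,\mathbf y)$ depends on its argument only through the subset $\mathbf w=Z_{1-k,x}\setminus U_{\mathbf y}$ of $Z_{1-k,x}$. This subset is empty for $\omega_-$ and is the whole set for $\omega_+$. Each component of $F_k$ is obtained from $\mathbf w$ by composing maps of the form $\mathbf v\mapsto Z\setminus U_{\mathbf v}$. These reverse inclusions, so each component is an increasing or a decreasing function of $\mathbf w$. Hence $F_k(\omega_-)=F_k(\omega_+)$ if and only if $F_k$ is constant.

If $Z_{j,x}=\emptyset$, then $S_j$ is constant, and so is any composition containing it. Therefore

$$P(I>i)\le\bigl(1-e^{-\beta_1|A|}\bigr)^{k_i}\longrightarrow0,$$

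and $I<\infty$ almost surely.

Finally, let $\xi$ have law $\mu$ and be independent of all the Poisson processes. By Section 3, $F_{k_i}(\xi)$ has law $\mu$. On $\{I\le i\}$, the last $k_I$ sweeps of $F_{k_i}$ form the constant map $F_{k_I}$, so $F_{k_i}(\xi)=(X_0,Y_0)$. Thus, for every measurable $E\subseteq\Omega_A^2$,

$$\bigl|P\bigl((X_0,Y_0)\in E\bigr)-\mu(E)\bigr|\le P(I>i),$$

and letting $i\to\infty$ completes the proof. □
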